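# A short proof of the $\mathcal O(\epsilon^{-3/2})$ complexity bound for adaptive cubic overestimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Cartis, Gould and Toint that their Adaptive Cubic Overestimation (ACO) algorithm finds a gradient of norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations. Like them, we assume a Lipschitz continuous Hessian, objective values bounded below, Hessian approximations that are accurate along the steps, regularisation weights bounded away from zero, and two step conditions that hold for subspace minimizers of the model. The customary lower bound on the length of each step is replaced by the triangle inequality in $\ell_{3/2}$. This argument needs no Cauchy condition and no bound on the Hessian or its approximations, and the inner iteration need only reduce the model gradient by a fixed factor. Under the original hypotheses, changing one line recovers the original constants.

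## 1 Introduction

Cubic regularisation globalises Newton's method for minimizing a smooth, possibly non-convex, function $f:\mathbb R^n\to\mathbb R$. It goes back to Griewank [9]. Nesterov and Polyak [11] showed that it finds a gradient of norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations when $f$ is bounded below and has a Lipschitz continuous Hessian. The ACO algorithm of Cartis, Gould and Toint [3] computes its step $s_k$ from the iterate $x_k$ by approximately minimizing

$$m_k(s)\stackrel{\rm def}{=}f(x_k)+s^Tg_k+\tfrac12s^TB_ks+\tfrac13\sigma_k\|s\|^3. \tag{1.1}$$

Here $g_k$ is the gradient of $f$ at $x_k$, the symmetric matrix $B_k$ approximates the Hessian, $\sigma_k$ is an adaptive weight, and $\|\cdot\|$ is the Euclidean norm. The central result of [3], Corollary 6.5, is that the $\mathcal O(\epsilon^{-3/2})$ bound survives these relaxations; see also [4]. That result is our subject.

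Its proof rests on showing that no successful step is short:

$$\|s_k\|\ge\kappa_g\sqrt{\|g_{k+1}\|}\quad\text{for some constant }\kappa_g>0. \tag{1.2}$$

In [3], this occupies Lemmas 4.6, 4.9 and 6.4, and it requires a bounded Hessian and an inner tolerance that shrinks with the step. Two further lemmas and two counting theorems complete the argument. The most economical analysis we know is that of Birgin, Gardenghi, Martínez, Santos and Toint [2], presented also in [5]. It combines Taylor bounds, four lemmas and a telescoping sum, and again passes through (1.2). It concerns a modified method, with a different acceptance ratio and with the inner test $\|\nabla_sm_k(s_k)\|\le\theta\|s_k\|^2$, which is tailored to (1.2). When the inner test of [3] is kept, the extra smoothness assumption reappears; see for instance [1].

We dispense with (1.2). If the inner iteration reduces the model gradient by a factor $\kappa_\theta<1$, then each successful step satisfies

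$$\|g_{k+1}\|\le\kappa_\theta\|g_k\|+M\|s_k\|^2 \tag{1.3}$$

for a constant $M$. The decrease in $f$ places the sequence $\|s_k\|^2$ in $\ell_{3/2}$. The two gradient sequences in (1.3) are shifts of one another, so after taking $\ell_{3/2}$ norms, the one on the right is absorbed by the one on the left. This bounds the sum of the $\|g_{k+1}\|^{3/2}$, and the complexity estimate follows by counting terms.

Under the assumptions of §2.2, this proves the bound without three of the hypotheses of [3], and with a weaker inner test. In particular, it covers the "$g$ rule", which performed best in the experiments of [3] but was not covered by the $\mathcal O(\epsilon^{-3/2})$ analysis there. We have not found this extension in the literature.

The preliminary estimates in Lemma 3.1 are standard [3, 11], and we prove them in full. Summing over the iterations also has precedents. Wang, Zhou, Liang and Lan [12] do so to absorb derivative errors controlled by the previous step, for a fixed weight and exact model minimization. Marumo and Takeda [10] bound sums of gradient norms by Hölder's inequality, under an inner test based on the step length. Gratton, Jerad and Toint [7] count separately the steps of a regularised Newton method that merely contract the gradient, and their bound has an additional logarithmic factor. Our contribution is the use of (1.3) and the shift in place of (1.2).

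Section 2 states the method and the assumptions. The complete proof is in §3.1, and §3.2 checks that it yields every assertion of [3, Corollary 6.5]. Section 4.1 shows that (1.2) can fail in our setting, §4.2 records the second-order bounds, and §5 concludes.

## 2 The algorithm and the assumptions

### 2.1 The method

Write $g(x)=\nabla_xf(x)$ and $H(x)=\nabla_{xx}f(x)$, and note that

$$\nabla_sm_k(s)=g_k+B_ks+\sigma_k\|s\|s. \tag{2.1}$$

> **Algorithm 2.1: ACO [3].**
>
> Given $x_0$, $\sigma_0>0$, $\gamma_2\ge\gamma_1>1$ and $0<\eta_1\le\eta_2<1$, for $k=0,1,\ldots$
>
> 1. Compute a step $s_k$ as specified in §2.2. If $s_k=0$, stop.
> 2. Compute $\rho_k=\dfrac{f(x_k)-f(x_k+s_k)}{f(x_k)-m_k(s_k)}$.
> 3. If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
> 4. Choose
> $$\sigma_{k+1}\in\begin{cases}(0,\sigma_k]&\text{if }\rho_k>\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

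Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, and $\mathcal S$ denotes the set of successful iterations. All statements refer to the iterations actually performed, which may be finitely many.

### 2.2 Assumptions

We keep the labels of [3]. On the objective and the model, we assume

**AF.1** $\quad f\in C^2(\mathbb R^n)$;

**AF.4** $\quad\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$;

**AM.4** $\quad\|(H(x_k)-B_k)s_k\|\le C\|s_k\|^2$ for all $k$;

and, for all $k$,

$$f(x_k)\ge f_{\rm low}\quad\text{and}\quad\sigma_k\ge\sigma_{\min}>0. \tag{2.2}$$

Each step is required to satisfy

$$g_k^Ts_k+s_k^TB_ks_k+\sigma_k\|s_k\|^3=0\quad\text{and}\quad s_k^TB_ks_k+\sigma_k\|s_k\|^3\ge0, \tag{2.3}$$

as any global minimizer of $m_k$ over a subspace does (see §4.2). Finally, for a fixed $\kappa_\theta\in(0,1)$, we impose the termination criterion

**TC.c** $\quad\|\nabla_sm_k(s_k)\|\le\kappa_\theta\|g_k\|$ for all $k$.

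This is the constant forcing term of inexact Newton methods [6]. Since $\nabla_sm_k(0)=g_k$, it allows the algorithm to stop only when $g_k=0$.

Corollary 6.5 of [3] assumes AF.1, AF.4, AM.4, (2.2) and (2.3). In place of TC.c, it uses the stronger criterion

**TC.s** $\quad\|\nabla_sm_k(s_k)\|\le\kappa_\theta\min(1,\|s_k\|)\|g_k\|$ for all $k$.

It also assumes a Cauchy condition on $s_k$, a uniform bound on $\|B_k\|$, and

**AF.2** $\quad\|H(x)\|\le\kappa_{\rm H}$ on an open convex set containing the iterates.

We never use the Cauchy condition or the bound on $\|B_k\|$. We use TC.s and AF.2 only to reproduce the constants of [3].

## 3 Worst-case iteration complexity

### 3.1 Summability of the gradients

Define

$$L_0\stackrel{\rm def}{=}\max\big(\sigma_0,\tfrac32\gamma_2(L+C)\big),\qquad M\stackrel{\rm def}{=}\tfrac12L+C+L_0,\qquad D\stackrel{\rm def}{=}\frac{6\,(f(x_0)-f_{\rm low})}{\eta_1\sigma_{\min}}.$$

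We first collect what a single Taylor estimate tells us about the iteration.

**Lemma 3.1.** *Let AF.1, AF.4, AM.4, (2.2) and (2.3) hold. Then $\sigma_k\le L_0$ for all $k$, and*

$$\sum_{k\in\mathcal S}\|s_k\|^3\le D,\qquad\|g_{k+1}\|\le\|\nabla_sm_k(s_k)\|+M\|s_k\|^2\quad\text{for }k\in\mathcal S. \tag{3.1}$$

**Proof.** By (2.3),

$$f(x_k)-m_k(s_k)=\tfrac12\big(s_k^TB_ks_k+\sigma_k\|s_k\|^3\big)+\tfrac16\sigma_k\|s_k\|^3\ge\tfrac16\sigma_{\min}\|s_k\|^3.$$

Thus $\rho_k$ has a positive denominator, and each successful step lowers $f$ by at least $\frac16\eta_1\sigma_{\min}\|s_k\|^3$. Summing gives the first bound in (3.1).

For $t\in[0,1]$, let

$$e(t)\stackrel{\rm def}{=}g(x_k+ts_k)-g_k-tB_ks_k=\int_0^t\big(H(x_k+\tau s_k)-B_k\big)s_k\,d\tau.$$

By AF.4 and AM.4, $\|e(t)\|\le(\frac12L+C)\,t\|s_k\|^2$. Hence

$$f(x_k+s_k)-m_k(s_k)=\int_0^1s_k^Te(t)\,dt-\tfrac13\sigma_k\|s_k\|^3\le\big(\tfrac12(L+C)-\tfrac13\sigma_k\big)\|s_k\|^3.$$

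If $\sigma_k\ge\frac32(L+C)$, then $\rho_k\ge1$ and so $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le\gamma_2\sigma_k\le L_0$. By induction, $\sigma_k\le L_0$ for all $k$.

For $k\in\mathcal S$, (2.1) gives $g_{k+1}=\nabla_sm_k(s_k)+e(1)-\sigma_k\|s_k\|s_k$, which yields the second bound in (3.1). □

The next theorem takes the place of (1.2).

**Theorem 3.2.** *Let AF.1, AF.4, AM.4, (2.2), (2.3) and TC.c hold. Then*

$$\sum_{k\in\mathcal S}\|g_{k+1}\|^{3/2}\le\kappa_*\stackrel{\rm def}{=}\left(\frac{MD^{2/3}+\kappa_\theta\Gamma}{1-\kappa_\theta}\right)^{3/2} \tag{3.2}$$

*with $\Gamma=\|g_0\|$. If AF.2 and TC.s also hold, then (3.2) is valid with $\Gamma=\kappa_{\rm H}D^{2/3}$ as well.*

**Proof.** Let $u,v,w\in\mathbb R^j$ list the values of $\|g_k\|$, $\|g_{k+1}\|$ and $\|s_k\|^2$, respectively, over the first $j$ successful iterations. By (3.1) and TC.c,

$$0\le v\le\kappa_\theta u+Mw\ \text{ componentwise},\qquad\|w\|_{3/2}\le D^{2/3}.$$

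Unsuccessful iterations do not move the iterate, so $u=(\|g_0\|,v_1,\ldots,v_{j-1})$. The triangle inequality therefore gives

$$\|v\|_{3/2}\le\kappa_\theta\big(\Gamma+\|v\|_{3/2}\big)+MD^{2/3} \tag{3.3}$$

with $\Gamma=\|g_0\|$. Solving for $\|v\|_{3/2}$ proves (3.2), since $j$ is arbitrary.

Under AF.2, every $k\in\mathcal S$ satisfies $\min(1,\|s_k\|)\|g_k\|\le\|g_{k+1}\|+\kappa_{\rm H}\|s_k\|^2$ by the mean-value inequality. With TC.s, we may then replace $u$ by $v+\kappa_{\rm H}w$, which gives (3.3) with $\Gamma=\kappa_{\rm H}D^{2/3}$. □

The last paragraph of the proof is a summed form of the way AF.2 is used in [3, (4.22)]. It affects only the formula for the constant.

It remains to count. Unsuccessful iterations are treated as in a backtracking linesearch, using

$$\kappa_u\stackrel{\rm def}{=}\log(L_0/\sigma_{\min})/\log\gamma_1.$$

**Corollary 3.3.** *Under the conditions of Theorem 3.2, with either admissible value of $\Gamma$, and for any $\epsilon>0$,*

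*(a) at most $\kappa_*\epsilon^{-3/2}$ successful iterations have $\|g_{k+1}\|>\epsilon$;*

*(b) at most $(1+\kappa_u)(1+\kappa_*\epsilon^{-3/2})$ indices $k$ have $\|g_k\|>\epsilon$.*

**Proof.** Part (a) is immediate from (3.2). A run of $p$ unsuccessful iterations multiplies the weight by at least $\gamma_1^p$. As the weight stays in $[\sigma_{\min},L_0]$, we have $p\le\kappa_u$. So the starting point, and each point reached by a successful step, remains the current iterate for at most $1+\kappa_u$ consecutive indices. Part (b) now follows from (a). □

### 3.2 Comparison with the original statement

Suppose that the hypotheses of [3, Corollary 6.5] hold, and take $\Gamma=\kappa_{\rm H}D^{2/3}$. Then

$$\kappa_*=\frac{6\,(f(x_0)-f_{\rm low})}{\eta_1\sigma_{\min}}\left(\frac{\frac12L+C+L_0+\kappa_\theta\kappa_{\rm H}}{1-\kappa_\theta}\right)^{3/2}.$$

This is exactly the constant $\kappa_{\rm S}^s$ of [3, (6.26)], and $\kappa_u$ is the constant $\kappa_{\rm S}^u$ of [3, (6.28)]. The three assertions of that corollary are obtained as follows.

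1. *At most $\lceil\kappa_{\rm S}^s\epsilon^{-3/2}\rceil$ successful iterations have $\min(\|g_k\|,\|g_{k+1}\|)>\epsilon$.* All of them are counted in (a).

2. *If $\min(\|g_0\|,\|g_1\|)>\epsilon$, there is a first $l_1$ with $\|g_{l_1+1}\|\le\epsilon$, and it is reached within $\lceil\kappa_{\rm S}^s\epsilon^{-3/2}\rceil+1$ successful iterations.* The index exists by (b), because the algorithm stops only at a zero gradient. Every successful $k<l_1$ is counted in (a).

3. *If moreover $\epsilon\le1$, then $l_1\le\lceil(1+\kappa_{\rm S}^u)(2+\kappa_{\rm S}^s)\epsilon^{-3/2}\rceil$.* The indices $0,\ldots,l_1$ are all counted in (b), so in fact $l_1+1\le(1+\kappa_{\rm S}^u)(1+\kappa_{\rm S}^s)\epsilon^{-3/2}$.

With $\Gamma=\|g_0\|$, the same three assertions hold under the weaker hypotheses of Theorem 3.2, with $\kappa_*$ in place of $\kappa_{\rm S}^s$.

Part (b) counts all large gradients, including any after $l_1$. It therefore also shows that $g_k\to0$ whenever the algorithm does not stop. Moreover, dominated convergence in (3.2) shows that, for a fixed run, the counts in (a) and (b) are $o(\epsilon^{-3/2})$. Refinements of this last kind were obtained by Gratton, Sim and Toint [8] for methods with a guaranteed decrease at each successful step.

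## 4 Further remarks

### 4.1 Successful steps may be short

The first part of Theorem 3.2 is not a restatement of (1.2), because no uniform bound of that form holds under its hypotheses. This is so even for the $g$ rule of [3],

**TC.g** $\quad\|\nabla_sm_k(s_k)\|\le\kappa_\theta\min(1,\|g_k\|^{1/2})\|g_k\|$,

which implies TC.c.

Let $f(x)=\frac12x^THx$ with $H={\rm diag}(1,2)$, and let $B_0=H$ and $\sigma_0=1$. For $\delta\in(0,1)$, put $\tau=\kappa_\theta\sqrt\delta$ and choose $x_0$ so that $g_0=\delta(\sqrt{1-\tau^2},\,\tau)^T$. The minimizer of $m_0$ over the span of $g_0$ is $s_0=-\alpha g_0$, where $\alpha\in(0,1)$ solves $\alpha(1+\tau^2+\alpha\delta)=1$. It satisfies (2.3), and

$$\|\nabla_sm_0(s_0)\|=\alpha\big\|\big((1+\tau^2)I-H\big)g_0\big\|=\alpha\delta\tau\sqrt{1-\tau^2}\le\kappa_\theta\|g_0\|^{3/2}.$$

So TC.g holds. The step is successful because $f(x_0+s_0)\le m_0(s_0)$.

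The second component of $g_1$ is $(1-2\alpha)\delta\tau$, while $\|s_0\|\le\delta$. As $\delta\to0$, we have $\alpha\to1$, and hence

$$\frac{\|g_1\|}{\|s_0\|^2}\ge\frac{|1-2\alpha|\,\kappa_\theta}{\sqrt\delta}\to\infty,$$

although $f$ and the algorithmic parameters are fixed and $x_0$ stays bounded.

### 4.2 Approximate second-order optimality in a subspace

Lemma 3.1 also gives the second-order estimates. The argument here is that of [3], and we include it for completeness.

**Corollary 4.1.** *Let AF.1, AF.4, AM.4, (2.2) and TC.c hold. Suppose that each $s_k$ globally minimizes $m_k$ over a nonzero subspace $\mathcal L_k$, and let $\lambda_k$ be the minimum of $d^TB_kd$ over unit vectors $d\in\mathcal L_k$. Then (2.3) holds, and at most $L_0^3D\epsilon^{-3}$ successful iterations have $-\lambda_k>\epsilon$. Furthermore, if $\epsilon\le1$ and $\kappa_2\stackrel{\rm def}{=}1+\kappa_*+L_0^3D$, then*

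$$\max(\|g_l\|,-\lambda_l)\le\epsilon \tag{4.1}$$

*for some $l\le(1+\kappa_u)\kappa_2\epsilon^{-3}+\kappa_u$, reached after at most $\kappa_2\epsilon^{-3}$ successful iterations.*

**Proof.** If $s_k=0$, then (2.3) is trivial, $g_k=0$ and $\lambda_k\ge0$. So (4.1) holds if the algorithm stops.

Let $s_k\ne0$. The vector $\nabla_sm_k(s_k)$ is orthogonal to $\mathcal L_k$. For $d\in\mathcal L_k$ with $\|s_k+d\|=\|s_k\|$, we have $2d^Ts_k=-\|d\|^2$, and so

$$0\le m_k(s_k+d)-m_k(s_k)=\tfrac12d^T\big(B_k+\sigma_k\|s_k\|I\big)d.$$

Every vector of $\mathcal L_k$ not orthogonal to $s_k$ is a multiple of such a $d$. By continuity, $B_k+\sigma_k\|s_k\|I$ is positive semidefinite on $\mathcal L_k$. This and the orthogonality give (2.3).

Lemma 3.1 now applies, and $-\lambda_k\le\sigma_k\|s_k\|\le L_0\|s_k\|$. The first count follows from (3.1). By Corollary 3.3(a), at most $1+\kappa_*\epsilon^{-3/2}$ successful iterations have $\|g_k\|>\epsilon$. Thus at most $\kappa_2\epsilon^{-3}$ successful iterations violate (4.1). The bound on $l$ follows because each run of unsuccessful iterations has length at most $\kappa_u$. □

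When $\kappa_*=\kappa_{\rm S}^s$, the constants $L_0^3D$ and $\kappa_2$ are those of [3, (6.36) and (6.48)].

## 5 Conclusions

The $\mathcal O(\epsilon^{-3/2})$ bound for the ACO algorithm follows from the standard estimates of Lemma 3.1 and the triangle inequality in $\ell_{3/2}$, with no lower bound on individual steps. Under AF.1, AF.4, AM.4, (2.2) and (2.3), a fixed relative accuracy in the inner iteration is enough, and the Hessian need not be bounded. As in [3], the bounds count outer iterations, and hence function and gradient evaluations. They do not address the cost of computing the steps.
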